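# Symmetric Duality Forces Hidden Convexity in Regular Classes of Generalized Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which kinds of generalized convexity admit a symmetric duality, understood as an order-reversing conjugation onto a class that is again closed under suprema and convex combinations. We consider classes on a connected $n$-manifold without boundary that contain the indicator of every point and satisfy a growth and continuity condition. If such a class has a symmetric duality, then one homeomorphism onto an open convex subset of $R^n$ makes all its members convex, after subtraction of one fixed function. No subtraction is needed when the class is a cone. The same holds for every conjugation whose multiobjective dual programs have no gap. No differentiability or invariance is assumed, and the dual variable may range over any set. Between two such classes, the existence of an order-reversing bijection is already enough. Self-dual classes built from support functions show that the class need not contain all convex functions.

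2020 *Mathematics Subject Classification.* 49N15; 90C26; 90C29; 26B25

*Keywords.* Symmetric duality, Generalized convexity, Hidden convexity, Conjugation, Multiobjective programming, Support functions

## 1. Introduction

A duality is symmetric when the dual problem is of the same kind as the primal and dualizing twice returns the primal. Dorn [8] found such a pair for quadratic programs. Dantzig, Eisenberg and Cottle [7] built one from a convex-concave kernel, and Bazaraa and Goode [3] carried it over to cones. Rockafellar [23] traced the symmetry to its source. The kernel is a partial conjugate of a convex function, and conjugation is an order-reversing involution of the closed convex functions.

Much of the later work has aimed at removing convexity. Mond and Weir [20] used pseudoconvex kernels. Hanson [12] introduced $\eta$-convex functions, called invex by Craven [6], which include the convex functions written in curvilinear coordinates. Mangasarian's higher-order duals [18] led to higher-order invexity [21] and cone-bonvexity [11]. Kailey and Sonali [15] proved weak, strong, converse and self duality for multiobjective programs with support functions under higher-order $K$-$\eta$-convexity.

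In these symmetric pairs both programs are written down from one kernel, so the symmetry is a property of the formulas. A basic question is left open. Does any essentially nonconvex class have a rule that computes the dual from the primal objective alone, loses no information, and produces a class with the same calculus?

Without the last requirement, the conjugations of Moreau [22] and Singer [24] always provide such a rule. Artstein-Avidan and Milman [1] showed that the Legendre transform is essentially the only order-reversing involution of the closed convex functions on $R^n$; see [14] for Banach spaces and [2] for other dualities. These characterizations start from convex functions and determine the transform. Here the class itself is unknown.

The closest result is due to Figalli, Kim and McCann [10]. They consider a $C^4$ coupling between bounded domains of equal dimension, whose partial gradients are assumed to be diffeomorphisms onto convex sets. They show that the associated generalized convex functions form a convex set exactly when the cross-curvature is nonnegative. In that case the functions become convex in the gradient coordinates, after subtraction of a fixed function. Léger, Todeschi and Vialard [16] gave a derivative-free definition of nonnegative cross-curvature and related it to the convexity of sets of generalized concave functions. Their definition supplies interpolating curves, but does not require them to be unique or to form a linear structure.

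We answer the question in the negative for the *regular* classes of Definition 2.1. These live on a manifold without boundary, contain the indicators of points, and satisfy a growth and continuity condition. Theorem 3.3 shows that a regular class with a symmetric conjugation consists of convex functions in suitable coordinates, up to one common summand. The coordinates, which are a hypothesis in [10], are constructed here from the duality. The proof uses Brouwer degree in place of smoothness, and Baire category in place of an assumption on the dual space.

Theorem 4.1 reaches the same conclusion from an order-reversing bijection between two regular classes. Theorem 4.2 gives self-dual classes that are smaller than the class of convex functions. Special cases, including higher-order $K$-$\eta$-convexity, are discussed in Section 5.

## 2. Notations and preliminaries

Throughout, $X$ is a connected, second countable, Hausdorff topological manifold without boundary, of dimension $n\ge1$. A domain in $R^n$ is the main example. The space $C(X)$ of continuous real functions carries the topology of locally uniform convergence, which is separable and completely metrizable. A function is *inf-compact* if its sublevel sets are compact.

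The indicator $\iota_u$ equals $0$ at $u$ and $+\infty$ elsewhere. The set of finitely supported probability measures on $X$ is denoted by $\mathcal M$. We write $\delta_x$ for the point mass at $x$ and $\mu(f)$ for the integral of $f$.

**Definition 2.1.** *Let $\mathcal C\subset C(X)$ be a nonempty convex set that is stable under addition of constants. The class generated by $\mathcal C$ is the set $\mathcal F$ of pointwise suprema of subsets of $\mathcal C$, including the constants $\pm\infty$. Its real-valued members form the convex set $\mathcal F_0$. The class is conic if $t\mathcal C\subset\mathcal C$ for all $t\ge0$. It is regular if*

*(A1) $\iota_u\in\mathcal F$ for every $u\in X$, that is, $\sup_{f\in\mathcal C}(f(x)-f(u))=+\infty$ whenever $x\ne u$;*

*(A2) at least one of the following holds:*

- *(a) the class is conic and $\mathcal C$ contains an inf-compact function;*
- *(b) every $f\in\mathcal F_0$ is continuous, and $\varphi-f$ is inf-compact for some $\varphi\in\mathcal F_0$ depending on $f$.*

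**Remark 2.1.** (i) A conic class is regular as soon as every point is the unique minimizer of an inf-compact member of $\mathcal C$.

(ii) Let $X\subset R^n$ and fix $\eta$. The differentiable functions satisfying
$$f(x)-f(u)\ge\eta(x,u)^T\nabla f(u)\qquad(x,u\in X)$$
generate a conic class. So do the $\eta$-bonvex functions, and the $F$-convex functions of [13] for a fixed sublinear $F$. The scalar functions that are higher-order $\eta$-convex [15] with respect to a fixed $g$, if there are any, generate a class that need not be conic. In each case regularity is a condition on the data $\eta$, $F$, $g$.

**Definition 2.2.** *Let $Y$ be any nonempty set. Let $\mathcal G$ be a family of functions $Y\to(-\infty,+\infty]$, together with the constant $-\infty$, that is closed under arbitrary suprema. A conjugation of $\mathcal F$ is a bijection $f\mapsto f^*$ of $\mathcal F$ onto such a family with*
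$$f\le g\iff f^*\ge g^*,\qquad (f+t)^*=f^*-t\quad(t\in R).$$
*It is symmetric if $\mathcal G\setminus\{-\infty\}$ is closed under convex combinations.*

Every class has a conjugation: take $Y=\mathcal C$ and $f^*(y)=\sup_x(y(x)-f(x))$. Symmetry is the real requirement. A multiobjective dual is formed from weighted sums of the objectives, so dualizing a second time requires weighted sums in $\mathcal G$.

The first lemma is a version of Singer's representation of conjugations [24].

**Lemma 2.1.** *Let $\mathcal F$ satisfy (A1) and have a conjugation. Put $h_y(x)=\iota_x^*(y)$. Then $h_y\in\mathcal F$, and for $f\in\mathcal F$, $t\in R$,*
$$f^*(y)\le t\iff h_y\le f+t. \tag{1}$$
*Let $Y_0=\{y:h_y\in\mathcal F_0\}$ and $\mathcal H=\{h_y+t:y\in Y_0,\ t\in R\}$. Every $f\in\mathcal F_0$ is the supremum of the members of $\mathcal H$ below it.*

*Proof.* Let $G_y=\sup\{g\in\mathcal G:g(y)\le0\}$, and choose $h\in\mathcal F$ with $h^*=G_y$. Then
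$$f^*(y)\le t\iff(f+t)^*\le G_y\iff h\le f+t.$$
Taking $f=\iota_x$ gives $h=h_y$, and (1) follows. Since $\iota_x\ne+\infty$, we have $\iota_x^*\neq-\infty$. Thus $h_y$ never takes the value $-\infty$.

For $f\in\mathcal F_0$, let $\tilde f\in\mathcal F$ be the supremum of the functions $h_y-t$ below $f$. These functions are real-valued. By (1), $\tilde f^*\le f^*$, so $\tilde f\ge f$. Hence $\tilde f=f$. □

**Definition 2.3.** *For $\mathcal U\subset C(X)$ and $\mu\in\mathcal M$, put*
$$B(\mu)=\{x\in X:u(x)\le\mu(u)\text{ for all }u\in\mathcal U\}.$$
*The family $\mathcal U$ is admissible if it contains an inf-compact function, $B(\mu)\ne\emptyset$ for all $\mu\in\mathcal M$, and $B(\delta_x)=\{x\}$ for all $x$. A function $v:X\to R$ is $B$-convex if $v(x)\le\mu(v)$ whenever $x\in B(\mu)$.*

The points of $B(\mu)$ act as barycentres of $\mu$, but they need not be unique. Their existence is a form of Fan's convexlike property [9]. The next lemma says that every point of $X$ behaves like an interior point of a convex set.

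**Lemma 2.2.** *Let $\mathcal U$ be admissible and $p\in X$. There is a finite set $F\subset X$ with the following property. For each $\varepsilon\in(0,1)$, the point $p$ has an open neighbourhood $V$ such that, for all $x,z\in V$,*
$$x\in B((1-\varepsilon)\delta_z+\varepsilon\nu)$$
*for some probability measure $\nu$ on $F$.*

*Proof.* Choose a dense sequence $u_1,u_2,\dots$ in $\mathcal U$ with $u_1$ inf-compact. It defines the same sets $B(\mu)$ and therefore separates points. The compact neighbourhood $Q=\{u_1\le u_1(p)+1\}$ of $p$ contains $B(\mu)$ whenever $\mu$ is supported in $Q$.

We first construct continuous approximate barycentres. Choose $a_i>0$ with $a_i\max_Q|u_i|\le1$. For $m\in\mathbb N$, $x\in Q$ and $\mu\in\mathcal M$ supported in $Q$, set
$$E_m(x,\mu)=\sum_{i\ge1}2^{-i}\exp\big(ma_i(u_i(x)-\mu(u_i))\big).$$
This function has a unique minimizer $\beta_m(\mu)$ in $Q$. Indeed, if $x\ne x'$ were minimizers, any point of $B(\frac12\delta_x+\frac12\delta_{x'})$ would give a smaller value, because the exponential is increasing and strictly convex. Uniqueness and compactness make $\beta_m$ continuous for weak convergence of measures.

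Since $E_m\le1$ on $B(\mu)$,
$$u_i(\beta_m(\mu))\le\mu(u_i)+\frac{i\log2}{ma_i}.$$
We obtain the following principle.

(L) Let $\mu_j\in\mathcal M$ be supported in $Q$ and converge weakly to $\mu\in\mathcal M$. Suppose that $x_j\in B(\mu_j)$, or that $x_j=\beta_{m_j}(\mu_j)$ with $m_j\to\infty$. Then $x_j\in Q$, and all cluster points of $(x_j)$ lie in $B(\mu)$.

Identify a neighbourhood $W$ of $p$ with $R^n$ so that $p=0$. By (L) and $B(\delta_p)=\{p\}$, a small closed ball $D\subset Q$ about $0$ satisfies $B(\mu)\subset W$ for all $\mu\in\mathcal M$ supported in $D$. Rescale so that $D$ is the unit ball.

A fine partition of unity gives a finite set $F\subset D$ and a continuous map $w\mapsto\nu_w$ from $D$ to the probability measures on $F$, with $\nu_w$ supported close to $w$. By (L), the partition can be taken so fine that
$$|x-w|<1\qquad\text{for all }w\in\partial D,\ x\in B(\nu_w). \tag{2}$$
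It follows that
$$0\notin B((1-s)\delta_0+s\nu_w)\qquad(w\in\partial D,\ 0<s\le1). \tag{3}$$
Otherwise $u(0)\le\nu_w(u)$ for all $u\in\mathcal U$, so $0\in B(\nu_w)$, contrary to (2).

Fix $\varepsilon$ and write $b_m(z,s,w)=\beta_m((1-s)\delta_z+s\nu_w)$. There is an open ball $V\subset D$ about $0$ such that, for all large $m$, all $z\in V$ and all $s\in[\varepsilon,1]$:

1. $b_m(z,s,w)\in W$ for $w\in D$;
2. $b_m(z,s,w)\notin V$ for $w\in\partial D$;
3. $|b_m(z,1,w)-w|<1$ for $w\in\partial D$.

Indeed, failure along shrinking balls and $m\to\infty$ would, by (L), contradict the choice of $D$, (3) or (2), respectively.

By the third property, $b_m(z,1,\cdot):D\to R^n$ has Brouwer degree one at $0$. By the second property and the homotopy in $s$, the map $b_m(z,\varepsilon,\cdot)$ has degree one at every point of $V$. Thus each $x\in V$ equals $b_m(z,\varepsilon,w_m)$ for some $w_m\in D$. Let $m\to\infty$ along a subsequence with $w_m\to w$. Then (L) gives the result with $\nu=\nu_w$. □

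**Lemma 2.3.** *Let $\mathcal U$ be admissible. Every $B$-convex function is continuous. Let $v_j$ be $B$-convex functions with $\sup_jv_j(x)<\infty$ for every $x$. Suppose that $\inf_jv_j(p_j)>-\infty$ for some relatively compact sequence $(p_j)$. Then $(v_j)$ has a subsequence converging in $C(X)$.*

*Proof.* Given $p$, take $F$ and $V$ from Lemma 2.2, and let $M=\sup_j\max_Fv_j$. Then
$$v_j(x)\le(1-\varepsilon)v_j(z)+\varepsilon M\qquad(x,z\in V). \tag{4}$$
Pass to a subsequence along which $p_j$ converges. Applied at the limit with $x=p_j$, inequality (4) shows that $(v_j)$ is bounded below at that limit. It also shows that the set of points where $(v_j)$ is bounded below is open and closed. This set is therefore $X$.

Taking $z=p$ and then $x=p$ in (4) gives
$$|v_j(x)-v_j(p)|\le\frac{\varepsilon}{1-\varepsilon}\,|M-v_j(p)|\qquad(x\in V).$$
Since $M$ does not depend on $\varepsilon$, the sequence is equicontinuous, and the Arzelà–Ascoli theorem applies. A constant sequence gives the first assertion. □

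## 3. Problem Formulation

Let $\mathcal F$ be a regular class with a conjugation, and let $y\in Y_0$. Consider the following multiobjective programs.

**Primal Problem (PP)**
$$K\text{-minimize}\quad P(x)=f(x)-h_y(x)e_k\qquad\text{subject to}\quad x\in X.$$

**Dual Problem (DP)**
$$K\text{-maximize}\quad t\qquad\text{subject to}\quad\lambda^Tt+(\lambda^Tf)^*(y)\le0,\quad\lambda\in\Lambda,\quad t\in R^k,$$

where

(i) $K\ne R^k$ is a closed convex cone with $e_k=(1,\dots,1)^T\in\operatorname{int}K$;

(ii) $K^*$ is its positive polar cone and $\Lambda=\{\lambda\in K^*:\lambda^Te_k=1\}$;

(iii) $f:X\to R^k$ satisfies $\lambda^Tf\in\mathcal F_0$ for all $\lambda\in\Lambda$.

By (1), the main dual constraint means $\lambda^Tt\le\inf_X\lambda^TP$.

**Theorem 3.1.** *(Weak Duality) If $(t,\lambda)$ is feasible for (DP), then $t-P(x)\notin\operatorname{int}K$ for all $x\in X$.*

*Proof.* We have $\lambda^T(t-P(x))\le0$, whereas $\lambda$ is positive on $\operatorname{int}K$. □

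**Theorem 3.2.** *(Strong Duality) Let the conjugation be symmetric. If $t-P(x)\notin\operatorname{int}K$ for all $x\in X$, then $(t,\lambda)$ is feasible for (DP) for some $\lambda$. In particular, every weakly efficient value of (PP) is a weakly efficient value of (DP).*

*Proof.* Let $\mu=\sum\mu_i\delta_{x_i}\in\mathcal M$ with all $\mu_i>0$, and let $\varepsilon>0$. By symmetry, $\sum\mu_i\iota_{x_i}^*=r^*$ for some $r\in\mathcal F$.

For $g\in\mathcal F_0$, the inequality $g-g(x_i)\le\iota_{x_i}$ gives $g^*+g(x_i)\ge\iota_{x_i}^*$. Averaging and reversing the order, we get $g-\mu(g)\le r$. Also $r^*(y)=\mu(h_y)$, so (1) provides $x$ with $r(x)<h_y(x)-\mu(h_y)+\varepsilon$. Hence
$$(g-h_y)(x)\le\mu(g-h_y)+\varepsilon\qquad\text{for all }g\in\mathcal F_0. \tag{5}$$
Taking $g=\lambda^Tf$ for all $\lambda\in\Lambda$ gives $\mu(P)+\varepsilon e_k-P(x)\in K$. As $\mu$ and $\varepsilon$ are arbitrary, the open set $P(X)+\operatorname{int}K$ is convex.

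This set does not contain $t$. A separating functional lies in $K^*\setminus\{0\}$, and after normalization it is the required $\lambda$. The last assertion follows from Theorem 3.1. □

Call a conjugation *gap-free* if the first conclusion of Theorem 3.2 holds for $K=R^k_+$, all $k$, all $f\in\mathcal F_0^k$ and all $y\in Y_0$. The main result is a converse theorem, which recovers convexity from duality.

**Theorem 3.3.** *(Hidden Convexity) Let $\mathcal F$ be a regular class on $X$ with a conjugation that is symmetric or, more generally, gap-free. Then there are a homeomorphism $\Phi$ of $X$ onto an open convex set $\Omega\subset R^n$ and a function $h\in C(X)$ such that*
$$(f-h)\circ\Phi^{-1}\ \text{ is convex on }\Omega\text{ for every }f\in\mathcal F\setminus\{-\infty\}.$$
*If $\mathcal F$ is conic, one may take $h=0$.*

*Proof.* By Theorem 3.2, we may assume that the conjugation is gap-free.

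**Step 1. Approximate barycentres.** Let $h\in\mathcal H$, $\mu\in\mathcal M$, $f_1,\dots,f_k\in\mathcal F_0$ and $\varepsilon>0$. Put $t_i=\mu(f_i-h)+\varepsilon$. For every probability vector $\lambda$,
$$\lambda^Tt>\inf_X(\lambda^Tf-h).$$
Since the conjugation is gap-free, some $x$ satisfies
$$(f_i-h)(x)<\mu(f_i-h)+\varepsilon\qquad(i=1,\dots,k). \tag{6}$$

**Step 2. Condition (A2)(b) holds in all cases.** Suppose that (A2)(a) holds. Apply (6) to functions $f_i+h$ with $f_i\in\mathcal C$. The closed sets
$$\{x:f(x)\le\mu(f)+\varepsilon\},\qquad f\in\mathcal C,\ \varepsilon>0,$$
then have the finite intersection property, and some of them are compact. Together with (A1), this shows that $\mathcal C$ is admissible.

Members of $\mathcal F_0$ are suprema of members of $\mathcal C$. They are thus $B$-convex, and continuous by Lemma 2.3. Adding an inf-compact member of $\mathcal C$ to $f$ gives the required $\varphi$.

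**Step 3. Exact barycentres.** Let $\overline{\mathcal F}$ and $\overline{\mathcal H}$ be the closures of $\mathcal F_0$ and $\mathcal H$ in $C(X)$. Then $\overline{\mathcal F}$ is convex and contains $\overline{\mathcal H}$. For $h\in\overline{\mathcal H}$, define
$$B_h(\mu)=\{x:(f-h)(x)\le\mu(f-h)\text{ for all }f\in\overline{\mathcal F}\}.$$
It suffices to test $f\in\mathcal F_0$.

Let $h_j\to h$ in $\overline{\mathcal H}$. Choose $g_{ij}\in\mathcal F_0$ within distance $2^{-i-j}$ of $h_j$, in a metric for $C(X)$. These functions form a relatively compact set, so their supremum $g$ belongs to $\mathcal F_0$. It dominates $h$ and every $h_j$. Choose $\varphi\in\mathcal F_0$ with $\varphi-g$ inf-compact. Then $\varphi-h$ is inf-compact.

If $x_j\in B_{h_j}(\mu)$, then $(\varphi-g)(x_j)\le\mu(\varphi-h_j)$, and the right side is bounded. This proves:

(U) If $h_j\to h$ in $\overline{\mathcal H}$ and $x_j\in B_{h_j}(\mu)$, then $(x_j)$ is relatively compact and its cluster points lie in $B_h(\mu)$.

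For $h\in\mathcal H$, the set $B_h(\mu)$ is nonempty by (6) and the finite intersection property. By (U), it is nonempty for all $h\in\overline{\mathcal H}$. By (A1), $B_h(\delta_x)=\{x\}$. Thus $\overline{\mathcal F}-h$ is admissible for every $h\in\overline{\mathcal H}$, and each $B_h(\mu)$ is compact.

**Step 4. Touching functions.** Say that $g$ *touches* $f$ at $p$ if $g\le f$ and $g(p)=f(p)$. We claim that every $f\in\overline{\mathcal F}$ is touched at every $p$ by a member of $\overline{\mathcal H}$.

Take $f_j\in\mathcal F_0$ converging to $f$. Lemma 2.1 gives $g_j\in\mathcal H$ with $g_j\le f_j$ and $g_j(p)\ge f_j(p)-1/j$. For any fixed $h\in\mathcal H$, Lemma 2.3 applies to the $B_h$-convex functions $g_j-h$. A subsequential limit of $(g_j)$ proves the claim.

Now let $h\in\overline{\mathcal H}$, $f\in\overline{\mathcal F}$ and $f_j=(1-1/j)h+f/j$. Let $(p_j)$ be relatively compact, and let $h_j\in\overline{\mathcal H}$ touch $f_j$ at $p_j$. The functions
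$$\ell_j=j(h_j-h) \tag{7}$$
are $B_h$-convex and touch $f-h$ at $p_j$. By Lemma 2.3, a subsequence of $(\ell_j)$ converges in $C(X)$. Along this subsequence, $h_j\to h$.

**Step 5. Generic uniqueness of barycentres.** We adapt the category argument behind Mazur's differentiability theorem [19]. Fix $\mu\in\mathcal M$, $f\in\overline{\mathcal F}$ and $\varepsilon>0$. Let
$$O(\mu,f,\varepsilon)=\{h\in\overline{\mathcal H}:\text{the oscillation of }f-h\text{ on }B_h(\mu)\text{ is less than }\varepsilon\}.$$
By (U), this set is open in $\overline{\mathcal H}$. We show that it is dense.

The function $r=\sup_{g\in\overline{\mathcal F}}(g-\mu(g))$ is lower semicontinuous. For every $h\in\overline{\mathcal H}$ we have $r-h\ge-\mu(h)$, with equality exactly on $B_h(\mu)$. Hence
$$B_h(\mu)=\operatorname{argmin}_X(r-h). \tag{8}$$

Fix $h$ and a compact neighbourhood $N$ of $B_h(\mu)$. With $f_j$ as in Step 4, let $p_j$ minimize $r-f_j$ on $N$, and let $h_j\in\overline{\mathcal H}$ touch $f_j$ at $p_j$. Pass to a subsequence with $h_j\to h$. By (U), $B_{h_j}(\mu)\subset N$ for large $j$. For such $j$ and $x\in B_{h_j}(\mu)$, (8) gives
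$$(r-f_j)(x)\le(r-h_j)(x)\le(r-h_j)(p_j)=(r-f_j)(p_j).$$
So $x$ also minimizes $r-f_j$ on $N$.

Let $x_0$ maximize $f-h$ on $B_h(\mu)$, with value $M$. Comparing $x$ with $x_0$, we obtain
$$(r-h)(x)-\tfrac1j(f-h)(x)\le(r-h)(x_0)-\tfrac1jM.$$
Since $(r-h)(x)\ge(r-h)(x_0)$, this yields $(f-h)(x)\ge M$. On the other hand, (U) gives
$$\limsup_j\ \max_{B_{h_j}(\mu)}(f-h)\le M.$$
Thus the oscillation of $f-h$ on $B_{h_j}(\mu)$ tends to zero. The same holds for $f-h_j$, because $h_j\to h$ uniformly on $N$. So $h_j\in O(\mu,f,\varepsilon)$ for large $j$, which proves density.

Let $\mathcal M_0$ consist of the measures in $\mathcal M$ with rational weights and support in a fixed countable dense subset of $X$. Apply Baire's theorem in $\overline{\mathcal H}$, with $\mu\in\mathcal M_0$, rational $\varepsilon$, and $f$ in a countable dense subset of $\overline{\mathcal F}$. We obtain $h\in\overline{\mathcal H}$ such that every $f-h$, $f\in\overline{\mathcal F}$, is constant on every $B_h(\mu)$, $\mu\in\mathcal M_0$. By (A1), each of these sets is a single point:
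$$B_h(\mu)=\{b(\mu)\}\qquad(\mu\in\mathcal M_0).$$
We fix this $h$ from now on.

**Step 6. Affine functions.** Consider the vector space
$$\mathcal L=\{\ell\in C(X):\ell(b(\mu))=\mu(\ell)\text{ for all }\mu\in\mathcal M_0\}.$$
Let $f\in\mathcal F_0$ and $p\in X$. Use (7) with $p_j=p$, and pass to a subsequence with $\ell_j\to\ell$. Then $\ell$ touches $f-h$ at $p$. We claim that $\ell\in\mathcal L$.

Let $\mu\in\mathcal M_0$. Since $\ell_j$ is $B_h$-convex, $\ell(b(\mu))\le\mu(\ell)$. For the reverse inequality, choose $x_j\in B_{h_j}(\mu)$. Testing the definition of this set with $h\in\overline{\mathcal F}$ gives $\ell_j(x_j)\ge\mu(\ell_j)$. By (U) and uniqueness, $x_j\to b(\mu)$. Hence $\ell(b(\mu))\ge\mu(\ell)$, as claimed.

We have shown that
$$f-h=\max\{\ell\in\mathcal L:\ell\le f-h\}\qquad(f\in\mathcal F_0). \tag{9}$$
By (9) and (A1), $\mathcal L$ separates the points of $X$.

**Step 7. The coordinates.** Give the algebraic dual of $\mathcal L$ the topology of pointwise convergence. Define a map $\Phi$ from $X$ into this space by $\Phi(x)(\ell)=\ell(x)$. It is continuous and injective. Choose $\varphi\in\mathcal F_0$ with $\varphi-h$ inf-compact.

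The image of $\Phi$ is convex. Indeed, let $\mu=(1-s)\delta_x+s\delta_z$ with $0\le s\le1$. Approximate its points and weights to obtain $\mu_j\in\mathcal M_0$. The points $b(\mu_j)$ stay in a sublevel set of $\varphi-h$, and any cluster point $w$ satisfies
$$\Phi(w)=(1-s)\Phi(x)+s\Phi(z).$$
By (9), $(f-h)\circ\Phi^{-1}$ is convex on $\Phi(X)$ for $f\in\mathcal F_0$. Taking suprema extends this to $\mathcal F\setminus\{-\infty\}$.

Let $\Sigma\subset\Phi(X)$ be a $d$-simplex. The convex function $(\varphi-h)\circ\Phi^{-1}$ is bounded above on $\Sigma$ by its values at the vertices. So the closed set $\Phi^{-1}(\Sigma)$ is compact, and hence homeomorphic to $\Sigma$. Invariance of domain gives $d\le n$.

Thus $\Phi$ is a continuous injection of an $n$-manifold into an affine space of dimension at most $n$. By invariance of domain again, that dimension is $n$ and $\Phi$ is open. So $\Phi$ is a homeomorphism onto an open convex set.

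Finally, if $\mathcal F$ is conic, then $(f-h/t)\circ\Phi^{-1}$ is convex for every $t>0$. Letting $t\to\infty$ completes the proof. □

**Remark 3.1.** The function $h$ cannot be omitted in general. The functions $f:R^n\to R$ for which $f+|x|^2$ is convex generate a regular class. The Legendre transform of $f+|x|^2$ is a symmetric conjugation of it. The member $-|x|^2$ has a strict maximum, so it is convex in no coordinates.

**Example 3.1.** Condition (A1) cannot be weakened to separation of points. Let the binary icosahedral group $\Gamma$ act on $R^5=R^4\times R$, freely on the unit sphere of $R^4$ and trivially on $R$. The quotient $X=R^5/\Gamma$ is the double suspension of the Poincaré homology sphere with one point removed. The double suspension of a homology sphere is a sphere [5], so $X$ is homeomorphic to $R^5$.

The $\Gamma$-invariant convex functions generate a conic class on $X$ that satisfies (A2). It separates points, since distinct orbits have distinct convex hulls. The Legendre transform is a symmetric conjugation of it.

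Suppose that $\Phi$ existed. The zero set $L$ of the member $(w,s)\mapsto|w|$ is homeomorphic to $R$. Its image would be convex and closed in $\Omega$, hence the intersection of $\Omega$ with a line. The complement of a line in an open convex subset of $R^5$ is simply connected. But $X\setminus L$ has fundamental group $\Gamma$, a contradiction.

## 4. Self-duality

Call a class *self-dual* if it has a bijection onto itself that reverses order in both directions. No compatibility with addition is included in this definition. For regular classes, the compatibility needed in Theorem 3.3 follows from the order.

**Theorem 4.1.** *Let $\mathcal F$ and $\mathcal G$ be regular classes on manifolds $X$ and $Y$ as in Section 2, not assumed to have equal dimensions. Let $T:\mathcal F\to\mathcal G$ be a bijection with $f\le g\iff Tf\ge Tg$. Then $\kappa^{-1}T$ is a symmetric conjugation for some $\kappa>0$, and the conclusion of Theorem 3.3 holds for both classes. In particular, it holds for every self-dual regular class.*

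*Proof.* Apart from $\pm\infty$, the elements of $\mathcal F$ whose majorants form a chain are exactly the functions $\iota_x+t$. Their images are the elements of $\mathcal G\setminus\{\pm\infty\}$ whose minorants form a chain. These images split into the mutually incomparable chains
$$\Sigma_x=\{T(\iota_x+t):t\in R\}.$$

Choose a generator $k_x$ of $\mathcal G$ below $T\iota_x$. It is continuous and belongs to $\Sigma_x$. Adding a constant is an order automorphism, so $k_x+R\subset\Sigma_x$. Conversely, an element other than $\pm\infty$ that is comparable with every $k_x+a$ must equal one of them. Therefore
$$T(\iota_x+t)=k_x-\sigma_x(t),$$
where $\sigma_x$ is an increasing bijection of $R$. Similarly, $T^{-1}(\iota_y+s)=q_y-\rho_y(s)$, with $q_y$ real-valued and $\rho_y$ an increasing bijection.

Order reversal gives
$$q_y(x)-\rho_y(s)\le t\iff k_x(y)-\sigma_x(t)\le s.$$
Put $\tau_x=\sigma_x^{-1}$ and compare the least $t$ allowed on each side. We get
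$$\tau_x(k_x(y)-s)=q_y(x)-\rho_y(s).$$
For $x'\ne x$, put $d=k_x-k_{x'}$. Subtracting the identities for $x$ and $x'$ yields
$$\tau_x(a+d(y))-\tau_{x'}(a)=q_y(x)-q_y(x')\qquad(a\in R,\ y\in Y). \tag{10}$$

The numbers $c$ for which $\tau_x(\cdot+c)-\tau_x$ is constant form a subgroup of $R$. By (10), it contains all differences $d(y)-d(y')$. The function $d$ is continuous and nonconstant, and $Y$ is connected. So the subgroup contains an interval and equals $R$.

Hence $\tau_x-\tau_x(0)$ is additive and increasing, and therefore linear. By (10), its slope does not depend on $x$. Thus $\sigma_x(t)=\sigma_x(0)+\kappa t$ with a common $\kappa>0$.

Every $f\in\mathcal F$ is the infimum of the functions $\iota_x+t$ above it, so $Tf$ is the supremum of their images. Consequently $T(f+t)=Tf-\kappa t$, and $\kappa^{-1}T$ is a symmetric conjugation onto $\kappa^{-1}\mathcal G$. Theorem 3.3 applies to $\mathcal F$. The same argument for $T^{-1}$ treats $\mathcal G$. □

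One might expect a self-dual conic class to contain *all* closed convex functions in suitable coordinates. Support functions give counterexamples in every dimension. The coupling below is a homogeneous, nonsmooth version of an example of Ma, Trudinger and Wang [17]; see also [10, Example 3.5].

**Theorem 4.2.** *Let $E$ be a compact convex subset of the open unit ball of $R^n$ with $0\in\operatorname{int}E$. Let $S(x|E)=\max_{e\in E}x^Te$, and put*
$$c(x,y)=x^Ty+S(x|E)\,S(y|E).$$
*The suprema of families of functions $c(\cdot,y)+t$ form a regular conic class $\mathcal F_E$. The transform*
$$f^*(y)=\sup_x(c(x,y)-f(x))$$
*is a symmetric conjugation and an involution of $\mathcal F_E$. In no coordinates is $\mathcal F_E$ the class of all closed convex functions.*

*Proof.* Write $a=S(\cdot|E)$. It is sublinear, positive away from $0$, and Lipschitz with a constant $\theta<1$. The real-valued members of $\mathcal F_E$ are convex and hence continuous. We take them as $\mathcal C$. This set is stable under nonnegative multiples, since $tc(\cdot,y)=c(\cdot,ty)$ for $t\ge0$.

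To prove stability under sums, write
$$c(x,y_1)+c(x,y_2)=x^Tm+\rho\,a(x),$$
where $m=y_1+y_2$ and $\rho=a(y_1)+a(y_2)\ge a(m)$. Given $p$, choose $e\in E$ with $p^Te=a(p)$. By the intermediate value theorem, some $s\in[0,\rho]$ satisfies $a(m+se)=\rho-s$. Then
$$c(x,m+se)=x^Tm+s\,x^Te+(\rho-s)a(x)\le x^Tm+\rho\,a(x),$$
with equality at $p$. So the sum belongs to $\mathcal F_E$. Taking suprema shows that $\mathcal C$ is a convex cone.

For $y=t(x-u)$ with $t>0$, we have
$$c(x,y)-c(u,y)\ge t(1-\theta^2)|x-u|^2,$$
which gives (A1). The member $\max_{|y|=1}c(x,y)\ge|x|$ gives (A2).

Since $c$ is symmetric, the transform maps into $\mathcal F_E$. The function $f^{**}$ is the supremum of the minorants of $f$ of the form $c(\cdot,y)+t$, so $f^{**}=f$ on $\mathcal F_E$. The other requirements of Definition 2.2 are immediate.

Finally, suppose that $f$ and $-f$ are both real-valued members. Then $f$ is affine and dominates some $c(\cdot,y)+t$. Adding this inequality at $x$ and $-x$ shows that $a(y)(a(x)+a(-x))$ is bounded above in $x$. Hence $y=0$, so $f$ is bounded below and therefore constant. The class of all closed convex functions, in any coordinates, contains a nonconstant function together with its negative. □

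## 5. Special Cases

**(i) Classes with unique midpoints.** Let $\mathcal F$ be regular and conic. Suppose that for all $x,z$ there is at most one $w$ with
$$f(w)\le\tfrac12(f(x)+f(z))\qquad\text{for all }f\in\mathcal C. \tag{11}$$
Then $\mathcal F$ has a symmetric conjugation *if and only if*, in suitable coordinates, it is the class of all suprema of affine functions on an open convex set.

The Legendre transform proves sufficiency. For necessity, use the coordinates of Theorem 3.3, in which the ordinary midpoint satisfies (11). Let $h\in\mathcal H$ and $w\in B_h(\frac12\delta_x+\frac12\delta_z)$. Testing with $f+h$ shows that $w$ satisfies (11), so it is that midpoint. Testing with $0$ and $2h$ gives $h(w)=\frac12(h(x)+h(z))$. Thus every $h\in\mathcal H$ is affine.

The slopes of the affine members of $\mathcal F$ form a convex cone. By (A1) and Lemma 2.1, this cone lies in no closed half-space, so it is $R^n$. This proves necessity. Moreover, by (1), on $Y_0$ the conjugation is the Legendre transform, up to a substitution in the dual variable and an added function of that variable.

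**(ii) Higher-order $K$-$\eta$-convexity.** Let $X$ be a domain in $R^n$. Suppose that the $\eta$-convex functions generate a regular class with a symmetric conjugation. Let $f$ be higher-order $K$-$\eta$-convex in the sense of [15], with respect to a function $g$ satisfying
$$g_i(u,0)=0,\qquad\nabla_{q_i}g_i(u,0)=0.$$
This normalization holds for $K$-$\eta$-bonvex functions [11].

Taking $q_i=0$ in the defining inequality shows that $\lambda^Tf$ is $\eta$-convex for every $\lambda\in K^*$. By Theorem 3.3, $f\circ\Phi^{-1}$ is $K$-convex. The same $\Phi$ works for all such $f$, all $k$ and all closed convex cones $K$. If these assumptions hold in each variable of a kernel, separate changes of the two variables make it $K$-convex–concave.

**(iii) Geodesic convexity.** On a Hadamard manifold, take $\eta(x,u)=\exp_u^{-1}x$. The differentiable $\eta$-convex functions are then the differentiable geodesically convex ones. Conjugates in this setting are studied, for example, in [4].

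The continuous geodesically convex functions generate a regular conic class. The distance functions from $x$ and $z$ show that the geodesic midpoint is the only solution of (11). If a symmetric conjugation exists, $\Phi$ therefore maps geodesics to affinely parametrized lines.

Each coordinate of $\Phi$ and its negative are then geodesically convex. Their subgradient inequalities at $u$ show that $\Phi\circ\exp_u$ is affine. So $\Phi$ is a diffeomorphism in which the Christoffel symbols vanish. Hence this class has no symmetric conjugation on a nonflat Hadamard manifold, whatever the dual set $Y$.

**(iv) Couplings.** Let $c:X\times Y\to R$ be continuous in $x$, with $Y$ an arbitrary set. Suppose that the suprema of the functions $c(\cdot,y)+t$ form a regular class. Suppose also that the suprema of nonempty families of functions $c(x,\cdot)+t$ are closed under convex combinations. Then the $c$-transform is a symmetric conjugation, and Theorem 3.3 provides convex coordinates without any derivative of $c$. Inequality (5) is an approximate form of the inequality defining nonnegative cross-curvature in [16]. Because (A1) excludes bounded couplings, this statement does not contain the corresponding result of [10].

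## 6. Conclusions

For regular classes on a manifold without boundary, a symmetric conjugation forces convexity after one change of variables and the subtraction of one function. The same is true of a conjugation with gap-free multiobjective duality, and of an order-reversing bijection between two regular classes. The duality theorems proved for individual generalized convex kernels are unaffected. However, within regular classes they can arise from a symmetric conjugation only when the programs have this hidden convexity. Support functions show that self-dual proper subclasses of the convex functions do exist. Classifying these subclasses, and extending the theorem to manifolds with boundary and to infinite dimensions, are left for further study.
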